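# CLUSTER ANALYSIS FOR COGNITIVE DIAGNOSIS WITH MANY ATTRIBUTES: SUM-SCORES, LABELS, AND ERROR RATES

Claude

*Autonomous unpublished manuscript*

Clustering subjects on attribute sum-scores avoids fitting an item response model, but the existing theory uses one cluster per attribute pattern and relies on single-attribute items. We first determine the item banks for which weighted sum-scores separate, on every exam, all patterns that the single-attribute items separate. Suitable weights exist exactly when each item is monotone in some positively weighted count of its attributes. This class contains the standard conjunctive and compensatory models and every monotone item with at most three attributes. We then give a polynomial-time clustering procedure that returns labeled attribute patterns without knowing the weights or the response functions. It assumes a known Q-matrix with boundedly many attributes per item, a fixed advantage for subjects who possess all of an item's attributes, and two coverage conditions on the sample. If the number of subjects and the smallest number $J_*$ of items per attribute exceed a (large) constant that does not depend on the number of attributes, the expected proportion of errors is at most $e^{-cJ_*}$. This rate is optimal up to the value of $c$, and single-attribute items are not required.

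Key words: cluster analysis, cognitive diagnosis, nonparametric classification, sum-scores, exact recovery.

## 1. Introduction

A diagnostic exam is meant to tell which of $K$ attributes each subject has mastered. Chiu, Douglas, and Li (2009) showed that subjects can be grouped for this purpose without fitting a latent class model. They reduced each response vector to $K$ sum-scores and proved that hierarchical clustering of these scores recovers the $2^K$ latent classes on a long exam. Their separation argument assumed the DINA model and items that measure each attribute alone. They asked for which models the sum-scores are appropriate, what statistic should replace them under other models, and how the clusters can be labeled.

Much has been learned since. Chiu and Köhn (2015, 2016) treated the DINO model and, by augmenting the statistic, the Reduced RUM and the general diagnostic model (GDM). Classification by distance to ideal responses gives labels directly (Chiu & Douglas, 2013; Wang & Douglas, 2015; Chiu, Sun, & Bian, 2018). Cui, Liu, and Xu (2023) proved consistency of a general version of that method for fixed $K$, with single-attribute items and all $2^K$ patterns in the sample. Gu and Xu (2023) let $K$ grow under the same two requirements, so their result needs at least $2^K$ subjects. It also concerns the global maximizer of a joint likelihood.

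Efficient algorithms with guarantees are known in two settings. Lyu and Gu (2025) attain the optimal error exponent for unlabeled latent classes when every class is well populated. Gu, Huang, and Xu (2026) recover attribute patterns exactly when response probabilities are linear in the attributes and the sample contains the $K$ single-attribute patterns. These two methods, like that of Gu and Xu, do not need the Q-matrix, which we take as known.

The aim of this paper is to answer the three questions of Chiu et al. in a way that remains meaningful when $K$ is large and no two subjects share a pattern. Theorem 1 characterizes the item banks for which sum-scores separate, on every exam, the patterns that single-attribute items separate. It shows that some choice of scoring weights succeeds exactly when the items are what we call index items. It also reduces labeling to a linear assignment problem when the occurring patterns and certain attribute weights are known.

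Theorem 2 is the main result. It concerns index items with at most $r$ attributes each, under the gap and coverage conditions of Section 2.2. One polynomial-time procedure then recovers the labeled patterns, with an error rate that is exponentially small in the number of items per attribute. For $N$ subjects, order $\log(NK)$ items per attribute give exact recovery, and this order cannot be improved. No single-attribute items, linearity, or independence of attributes is assumed. Provided the coverage conditions hold, the required number of subjects does not grow with $K$. To our knowledge, no earlier method has this guarantee.

Several tools come from elsewhere. Our splitting rule and its termination argument follow the weak regularity lemma of Frieze and Kannan (1999). Gopalan, Hu, Kim, Reingold, and Wieder (2023) and Gollakota, Gopalan, Klivans, and Stavropoulos (2023) showed that a calibrated predictor whose residuals are uncorrelated with observed covariates learns a regression with an unknown monotone link. We use that principle with unobserved covariates. Ganti, Balzano, and Willett (2015) studied low-rank matrices under one unknown link, and our convex loss is the matching loss of Auer, Herbster, and Warmuth (1996). The new step is a localization argument. Together, clustering and reclassification halve any remaining classification error, however it is spread over the exam, until it is exponentially small.

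Section 2 describes the models and conditions, and Section 3 gives the procedure. Section 4 contains the theory and two examples, and Section 5 discusses limitations.

## 2. Latent Class Models and Index Items

There are $N$ subjects with fixed attribute patterns $\boldsymbol\alpha_i\in\{0,1\}^K$, and there are $J$ items. Item $j$ requires the nonempty set of attributes $S_j=\{k:q_{jk}=1\}$. Attribute $k$ is measured by the items $I_k=\{j:q_{jk}=1\}$. Put $J_k=|I_k|$ and $J_*=\min_kJ_k$. For a set $A$ of attributes, write
$$I(A)=\bigcup_{k\in A}I_k,\qquad V(A)=\sum_{k\in A}J_k ,$$
so that $|I(A)|\le V(A)$.

The restriction of $\boldsymbol\alpha_i$ to $S_j$ is the subject's *local pattern* on item $j$. The responses $Y_{ij}$ are independent Bernoulli variables with means $P_{ij}=p_j(\boldsymbol\alpha_i)$, where $p_j$ depends only on the local pattern. The ideal response is $\eta_{ij}=\prod_{k\in S_j}\alpha_{ik}$, and the response error is $\xi_{ij}=Y_{ij}-P_{ij}$. We write $\mathbf Y_j$, $\mathbf P_j$, $\boldsymbol\xi_j$, and $\boldsymbol\alpha_{\cdot k}$ for the corresponding vectors in $\mathbb R^N$.

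### 2.1. Index Items

**Definition 1.** Item $j$ is an *index item* if there is a vector $\mathbf a_j$ of positive weights on $S_j$ such that, for all local patterns $\mathbf u$ and $\mathbf v$,
$$\mathbf a_j'\mathbf u>\mathbf a_j'\mathbf v\quad\Longrightarrow\quad p_j(\mathbf u)\ge p_j(\mathbf v).\tag{1}$$

Patterns with equal index may have different response probabilities. DINA and DINO items satisfy (1) with equal weights. The other three diagnostic models reviewed by Chiu et al. (2009) also satisfy it when each required attribute has a positive, finite effect. In their notation, the weights are $\log\{(1-s_k)/g_k\}$ for the NIDA model, $-\log r^*_{jk}$ for the Reduced RUM, and $\gamma_{jk}$ for the compensatory GDM.

Call an item *monotone* if acquiring an attribute never lowers $p_j$. The first lemma shows that monotone saturated models (de la Torre, 2011) are included when items require few attributes.

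**Lemma 1.** *Every monotone item with at most three attributes is an index item. With at most two attributes, equal weights may be used.*

*Proof:* With at most two attributes, a pattern with more ones contains every pattern with fewer ones. With three attributes, equal weights work unless some single attribute gives a higher probability than the other two together, say $p(100)>p(011)$. In that case the weights $(3,1,1)$ order the patterns as
$$\{000\},\ \{010,001\},\ \{011\},\ \{100\},\ \{110,101\},\ \{111\}.$$
The probability does not decrease from one group to the next, by assumption at the middle step and by monotonicity elsewhere. □

### 2.2. Conditions on the Exam and the Sample

The main theorem uses the following conditions, for an integer $r$ and a number $\delta\in(0,1)$.

- **C1.** Every item is an index item with $|S_j|\le r$.
- **C2.** For every item, $p_j(\mathbf 1)\ge p_j(\mathbf u)+\delta$ for all local patterns $\mathbf u\ne\mathbf 1$.
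- **C3.** For every item, the local pattern $\mathbf 1$ occurs in the sample, and each local pattern that occurs is shared by at least $\delta N$ subjects.
- **C4.** If $\alpha_{ik}=1$, then $\sum_{j\in I_k}\eta_{ij}\ge\delta J_k$.

Condition C2 is a quantitative form of the usual restriction that fully capable subjects do best (Xu, 2017). An exam of DINO items is handled by replacing $Y_{ij}$ and $\alpha_{ik}$ by their complements, which produces DINA items, and imposing the conditions on the result.

Conditions C3 and C4 are the coverage conditions. The first involves only $r$ attributes at a time and allows empty local classes, as occur under an attribute hierarchy. The second says that a mastered attribute can be put to use on a fixed share of the items that measure it. It holds if that share of the items are single-attribute items, but it can hold when there are none. Some such condition is unavoidable: under the DINA model, if $\sum_{j\in I_k}\eta_{ij}=0$, then changing $\alpha_{ik}$ from 1 to 0 leaves the distribution of the data unchanged.

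## 3. Cluster Analysis with Many Attributes

The procedure keeps a separate clustering of the subjects for each attribute. It starts from the estimate $\tilde\alpha_{ik}=0$ and repeats a cycle of clustering, labeling, and reclassification $\lceil\log_2(2rNJ)\rceil$ times. Its inputs are the responses, $\mathbf Q$, $r$, and $\delta$.

### 3.1. Constants

For each $s\le r$, positive weight vectors induce only finitely many orderings of $\{0,1\}^s$, with ties allowed. Fix a list $\mathcal W_s$ containing, for each such ordering, one rational positive vector that induces it and has sum 1. Let $\gamma=\gamma(r)>0$ be the smallest entry in these lists. Under C1 we may assume that $\mathbf a_j\in\mathcal W_{|S_j|}$. Define
$$\lambda=\frac{\gamma\delta^2}{2},\quad \varepsilon=\frac{\lambda}{14},\quad m=\Big\lceil\frac{4^r}{\varepsilon}\Big\rceil,\quad \theta=\frac{\varepsilon}{3m},\quad \beta=\frac{\delta\theta}{2r},$$
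$$\omega=\frac1r\Big(\frac{\beta\gamma\delta^3}{416}\Big)^2,\quad \tau=\frac{\lambda\beta\delta\omega^2}{192r},\quad \zeta=\frac{\tau^3}{200},\quad M=\big\lceil2(3/\tau)^{3/\tau^2}\big\rceil .$$
These depend only on $r$ and $\delta$, and they satisfy
$$\tau\le\omega\le\delta\theta^2/4,\qquad \zeta/\omega\le\tau\le\min(\varepsilon,\beta\delta/8).\tag{2}$$

### 3.2. Divisive Clustering on Residual Sum-Scores

At the start of a cycle, let $\mathcal P_k$ be the partition of the subjects by the value of $\tilde\alpha_{ik}$. The *cells* of item $j$ are the classes of the common refinement of the $\mathcal P_k$ with $k\in S_j$. Let $\mathbf H_j$ be the $N\times N$ orthogonal projection that averages within these cells, and let $\mathbf R_j=\mathbf Y_j-\mathbf H_j\mathbf Y_j$. Let $\mathbf R^{(k)}$ be the matrix with columns $\mathbf R_j$, $j\in I_k$. The following steps are repeated.

1. Find an attribute $k$ for which the largest singular value of $\mathbf R^{(k)}$ exceeds $\tau\sqrt{NJ_k}$. Stop if there is none.
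2. With $\mathbf h$ a leading unit right singular vector, form the weighted residual sum-scores $\mathbf s=\mathbf R^{(k)}\mathbf h/\sqrt{J_k}$.
3. Round each score to a nearest multiple of $\tau$, split the clusters of $\mathcal P_k$ by the rounded score, and update the residuals.

### 3.3. Labeling

When the splitting stops, let $\hat p^*_j$ be the $\lceil\delta N/2\rceil$th largest entry of $\mathbf H_j\mathbf Y_j$, and put
$$\hat\eta_{ij}=I\big[(\mathbf H_j\mathbf Y_j)_i>\hat p_j^*-\delta/2\big],\qquad \hat\alpha_{ik}=I\Big[\sum_{j\in I_k}\hat\eta_{ij}\ge\delta J_k/2\Big].\tag{3}$$
Thus the provisional labels come from ordinary sum-scores of the estimated ideal responses.

### 3.4. Reclassification

For item $j$, let $\hat U_j$ be the set of local patterns that $\hat{\boldsymbol\alpha}$ assigns to at least $\delta N/2$ subjects. For $\mathbf u\in\hat U_j$, let $\hat p_j(\mathbf u)$ be the proportion correct among those subjects.

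For $t=1,\dots,m$, let $\mathbf a_{jt}$ be the first vector $\mathbf a$ in $\mathcal W_{|S_j|}$ such that, for all $\mathbf u,\mathbf v\in\hat U_j$,
$$\hat p_j(\mathbf u)-\hat p_j(\mathbf v)>t\varepsilon/m\quad\Longrightarrow\quad\mathbf a'\mathbf u\ge\mathbf a'\mathbf v.\tag{4}$$
If there is no such vector, take the first one in the list. Averaging over the $m$ thresholds will make the weights insensitive to small errors in $\hat p_j$. Define the nondecreasing step function
$$F_{jt}(z)=\max\{\hat p_j(\mathbf u):\mathbf u\in\hat U_j,\ \mathbf u\ne\mathbf 1,\ \mathbf a_{jt}'\mathbf u\le z\},$$
where an empty maximum is 0. Extend weight vectors by zeros outside $S_j$. For each subject, minimize
$$L_i(\mathbf x)=\sum_{j=1}^J\ell_{ij}(\mathbf x)+\lambda\sum_{k=1}^KJ_kx_k,\qquad \ell_{ij}(\mathbf x)=\frac1m\sum_{t=1}^m\int_0^{\mathbf a_{jt}'\mathbf x}\{F_{jt}(z)-Y_{ij}\}\,dz,\tag{5}$$
over $\mathbf x\in[0,1]^K$. Each integral is convex and piecewise linear, so this is a linear program. Rounding its solution to $\{0,1\}^K$ gives the new $\tilde{\boldsymbol\alpha}_i$ and ends the cycle.

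## 4. Theory for Classification

### 4.1. Models for Which Sum-Scores Are Appropriate

We begin by showing that index items are exactly the items that weighted sum-scores can handle. Give item $j$ a scoring vector $\mathbf b_j$ that is positive on $S_j$ and zero elsewhere, and let $\mathbf W=\sum_jY_j\mathbf b_j$. Taking $\mathbf b_j=\mathbf q_j$ gives the statistic of Chiu et al. (2009).

A *bank* is a finite list of scored items on $K$ attributes. We assume that it has a single-attribute item for each attribute, and that all such items have $p_j(1)>p_j(0)$. A diagnostic model ordinarily allows different attributes to have the same parameters. Accordingly, an *exam built from the bank* may use several copies of each attribute, and each of its items is a bank item with every required attribute replaced by one of its copies. If the items have limiting shares $n_j>0$ of the test length, the limiting mean of $\mathbf W/J$ is
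$$\mathbf T(\boldsymbol\alpha)=\sum_jn_jp_j(\boldsymbol\alpha)\mathbf b_j .$$

**Definition 2.** The statistic $\mathbf W$ is *faithful* for the bank if, on every exam built from it, $\mathbf T(\boldsymbol\alpha)\ne\mathbf T(\boldsymbol\alpha^*)$ whenever $\boldsymbol\alpha$ and $\boldsymbol\alpha^*$ differ in an attribute that the exam measures by a single-attribute item.

**Theorem 1.** *The statistic $\mathbf W$ is faithful if and only if there are numbers $w_1,\dots,w_K>0$ such that every bank item satisfies* (1) *with $a_{jk}=w_kb_{jk}$.*

*In that case, give each copy of attribute $k$ the weight $w_k$, and suppose that the exam has a single-attribute item for each of its attributes. Then, for any set $\mathcal A$ of patterns, the identity is the only permutation $\sigma$ of $\mathcal A$ that maximizes*
$$G(\sigma)=\sum_{\boldsymbol\alpha\in\mathcal A}\sum_kw_k\,\sigma(\boldsymbol\alpha)_k\,T_k(\boldsymbol\alpha).\tag{6}$$

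*Proof:* Suppose that the weights exist. On any exam,
$$G(\mathrm{id})-G(\sigma)=\sum_jn_j\sum_{\boldsymbol\alpha\in\mathcal A}p_j(\boldsymbol\alpha)\{\mathbf a_j'\boldsymbol\alpha-\mathbf a_j'\sigma(\boldsymbol\alpha)\}.$$
By (1), $p_j(\boldsymbol\alpha)$ and $\mathbf a_j'\boldsymbol\alpha$ are similarly ordered, so each inner sum is nonnegative by the rearrangement inequality. For an item measuring attribute $k$ alone, the inner sum is $a_{jk}\{p_j(1)-p_j(0)\}$ times the number of patterns whose $k$th entry $\sigma$ changes from 1 to 0. This is positive if $\sigma$ changes any $k$th entry, because a permutation preserves the number of ones in that position. The second assertion follows. If $\mathbf T(\boldsymbol\alpha)=\mathbf T(\boldsymbol\alpha^*)$, exchanging these two patterns leaves $G$ unchanged, so faithfulness follows as well.

Now suppose that no weights exist. Consider all triples $(j,\mathbf u,\mathbf v)$ from the bank with $p_j(\mathbf u)>p_j(\mathbf v)$. The inequalities $w_k\ge1$ and $\sum_kw_kb_{jk}(u_k-v_k)\ge0$ have no common solution. By Farkas' lemma, there are multipliers $\mu_{j\mathbf u\mathbf v}\ge0$ and numbers $z_k\ge0$, with some $z_k>0$, such that
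$$\sum_{(j,\mathbf u,\mathbf v)}\mu_{j\mathbf u\mathbf v}\,b_{jk}(u_k-v_k)=-z_k\quad\text{for every }k.$$

Take four copies $k_{00},k_{01},k_{10},k_{11}$ of each attribute. Let $\boldsymbol\alpha$ equal $s$ and $\boldsymbol\alpha^*$ equal $t$ on the copy $k_{st}$. For each triple with a positive multiplier, include item $j$ once on the copies $k_{u_kv_k}$ and once on the copies $k_{v_ku_k}$, each with share $\mu_{j\mathbf u\mathbf v}/\{p_j(\mathbf u)-p_j(\mathbf v)\}$. Together these items contribute to $\mathbf T(\boldsymbol\alpha)-\mathbf T(\boldsymbol\alpha^*)$ the amount $-z_k$ at $k_{10}$, the amount $z_k$ at $k_{01}$, and zero at the other copies.

For each $k$ with $z_k>0$, add a single-attribute item $j$ on $k_{10}$ and on $k_{01}$, each with share $z_k/[b_{jk}\{p_j(1)-p_j(0)\}]$. These cancel the remaining difference. After the shares are normalized, we have an exam on which faithfulness fails. □

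The first half of the proof is a cyclical monotonicity argument (Rockafellar, 1966). The use of Farkas' lemma to find weights follows Scott (1964).

Unweighted sum-scores are therefore faithful for the NIDA model. They are also faithful, with $w_k=1$, for any mixture of DINA items, DINO items, and monotone items with at most two attributes. They are not faithful for a bank containing one item with $p(100)>p(011)$ and another with $p(010)>p(101)$, since that would require $w_1\ge w_2+w_3$ and $w_2\ge w_1+w_3$. Both the Reduced RUM and the GDM allow such a pair.

When the $w_k$ are known, the theorem also labels the clusters of Chiu et al. Fix an exam as in its second assertion, let all patterns occur, and let $J\to\infty$ with $\log N=o(J)$. By Hoeffding's inequality, $\max_i\|\mathbf W_i/J-\mathbf T(\boldsymbol\alpha_i)\|\to0$ in probability. With probability tending to 1, every within-class distance is then smaller than every between-class distance, so single and complete linkage are exact. Maximizing (6) with the cluster means in place of $\mathbf T$ then gives the correct labels. This is a linear assignment problem, and no search over all permutations is needed.

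Finally, *some* choice of scoring vectors is faithful if and only if all bank items are index items. Necessity is part of the theorem, and for sufficiency one takes $\mathbf b_j=\mathbf a_j$. The procedure of Section 3 is designed for this class when the $\mathbf a_j$ are unknown.

### 4.2. Accuracy of the Procedure

Assume C1–C4 throughout this subsection. We use the following form of the inequality of Hoeffding (1963). If $\boldsymbol\xi$ has independent centered entries, each confined to an interval of length 1, and $\mathbf x\ne\mathbf 0$ is fixed, then $P[\mathbf x'\boldsymbol\xi>y]\le\exp(-2y^2/\|\mathbf x\|^2)$ for $y\ge0$.

Four lemmas lead to the main theorem. The first bounds the number of clusters.

**Lemma 2.** *A split at attribute $k$ reduces $\sum_{j\in I_k}\|\mathbf R_j\|^2$ by at least $\tau^2NJ_k/9$, and no split increases any $\|\mathbf R_j\|$. In one cycle, each attribute is split at most $3/\tau^2$ times, and each $\mathcal P_k$ has at most $M$ clusters.*

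*Proof:* Refining cells cannot increase a residual sum of squares. Write $\mathbf R=\mathbf R^{(k)}$, let $\sigma>\tau\sqrt{NJ_k}$ be its largest singular value, and let $\tilde{\mathbf s}$ be the rounded scores. Since $\|\mathbf s\|=\sigma/\sqrt{J_k}>\tau\sqrt N$, we have $\|\tilde{\mathbf s}-\mathbf s\|\le\|\mathbf s\|/2$. Also $\|\mathbf R'\mathbf s\|=\sigma\|\mathbf s\|$, so
$$\|\mathbf R'\tilde{\mathbf s}\|\ge\sigma\|\mathbf s\|/2\ge\sigma\|\tilde{\mathbf s}\|/3 .$$
After the split, $\tilde{\mathbf s}$ is constant on the cells of every $j\in I_k$. Hence $\|\mathbf R_j\|^2$ falls by at least $(\mathbf R_j'\tilde{\mathbf s})^2/\|\tilde{\mathbf s}\|^2$, and these reductions sum to at least $\sigma^2/9$.

The sum of squares over $I_k$ starts at no more than $NJ_k/4$, which bounds the number of splits. Finally, $|s_i|\le1$, so the rounded scores take at most $3/\tau$ values. □

The effect of response errors will be summarized by one random variable $Z$, which is the same for all cycles. It is the sum of three terms.

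First, choose a set $A$ of attributes and, for each $k\in A$, any partition of the subjects into at most $M$ clusters. For $k\notin A$, use the true partition by $\alpha_{ik}$. Let $\mathbf H_j^\circ$ be the resulting averaging matrices, and define
$$Z_1=\max\Big\{\frac1N\sum_{j\in I(A)}\|\mathbf H^\circ_j\boldsymbol\xi_j\|^2-\zeta V(A)\Big\}.$$
The maximum is over all such choices, including $A=\emptyset$, so $Z_1\ge0$.

Second, let $\mathbf H_j^*$ average within the true local patterns. Call attribute $k$ *noisy* if $\sum_{j\in I_k}\|\mathbf H_j^*\boldsymbol\xi_j\|^2>\zeta NJ_k$, and let $Z_2$ be the sum of $J_k$ over the noisy attributes. Call item $j$ *atypical* if $\|\mathbf H^*_j\boldsymbol\xi_j\|^2>\omega N$. By (2),
$$\text{if $k$ is not noisy, then $I_k$ contains at most $\tau J_k$ atypical items.}\tag{7}$$

Third, let $U_j$ be the set of local patterns that truly occur. Define $\mathbf a^*_{jt}$ by rule (4) with $(U_j,p_j)$ in place of $(\hat U_j,\hat p_j)$, and let $\mathbf a_j^*=m^{-1}\sum_t\mathbf a_{jt}^*$. These vectors are not random. Put
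$$Z_{3i}=\sum_kJ_k\,I\Big[\Big|\sum_{j\in I_k}a^*_{jk}\xi_{ij}\Big|>\varepsilon J_k\Big],\qquad Z_3=\frac1N\sum_iZ_{3i},\qquad Z=Z_1+Z_2+Z_3 .$$

**Lemma 3.** *There is a constant $C_0=C_0(r,\delta)$ such that $E[Z]\le Ke^{-\varepsilon^2J_*}$ whenever $N\ge C_0$ and $J_*\ge C_0$.*

*Proof:* The unit sphere of a $d$-dimensional subspace has a $1/2$-net with at most $5^d$ points. The norm of a vector in the subspace is at most twice its largest inner product with a point of the net. Thus the orthogonal projection $\boldsymbol\Pi$ onto the subspace satisfies
$$P[\|\boldsymbol\Pi\boldsymbol\xi\|^2>y]\le5^de^{-y/2}.$$

For a fixed $A$ and fixed partitions, the matrices $\mathbf H^\circ_j$, $j\in I(A)$, together form a projection of rank at most $M^rV(A)$. There are at most $M^{N|A|}$ choices of partitions. Suppose that $\zeta N\ge8M^r\log5$ and $\zeta J_*\ge8\log M$. For $y\ge0$, the probability that some choice gives $\sum_{j\in I(A)}\|\mathbf H^\circ_j\boldsymbol\xi_j\|^2>\zeta NV(A)+y$ is then at most
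$$M^{N|A|}\,5^{M^rV(A)}\,e^{-\{\zeta NV(A)+y\}/2}\le e^{-\zeta NV(A)/4-y/2}\le e^{-V(A)-y/2}.\tag{8}$$

Put $u=Ke^{-J_*}$. Summing (8) over nonempty sets $A$ gives $P[NZ_1>y]\le(e^u-1)e^{-y/2}$. Therefore
$$E[Z_1]\le E[NZ_1]\le2u+\int_{2u}^\infty(e^u-1)e^{-y/2}\,dy\le4u .$$
Taking $A=\{k\}$ and $y=0$ in (8) gives $E[Z_2]\le\sum_kJ_ke^{-J_k}$. Hoeffding's inequality gives $E[Z_3]\le2\sum_kJ_ke^{-2\varepsilon^2J_k}$. The three bounds sum to at most $Ke^{-\varepsilon^2J_*}$ once $J_*$ is large enough. □

The next two lemmas hold for every realization of the responses. Consider one cycle with an arbitrary input $\tilde{\boldsymbol\alpha}$. Let $e_k$ be the proportion of subjects with $\tilde\alpha_{ik}\ne\alpha_{ik}$, and measure the total error by
$$D=\sum_kJ_ke_k=\sum_j\sum_{k\in S_j}e_k .$$
Let $\hat e_k$ be the corresponding proportion for the provisional labels (3). Let $B$ be the set of attributes that are noisy or have $\hat e_k>\beta$. The central lemma says that $V(B)$ is at most a small multiple of the incoming error, apart from a term involving $Z$.

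**Lemma 4.** *With $C_1=1+8r/(\beta\delta\omega)$, we have $V(B)\le\lambda D/24+C_1Z$.*

*Proof:* Let $\mathbf H^0_j$ and $\mathbf H_j$ be the averaging matrices before and after the splitting. Let $A_1=\{k:e_k>\omega\}$, let $A_2$ be the set of attributes that were split, and put $A=A_1\cup A_2$. Note that $V(A_1)\le D/\omega$.

*Step 1: Bounding $V(A)$.* Define $\mathbf H_j^\circ$ using the final partitions for $k\in A$ and the true partitions for $k\notin A$. The cell assignments behind $\mathbf H_j$ and $\mathbf H_j^\circ$ differ for at most $N\sum_{k\in S_j\setminus A}e_k$ subjects. Now $\|\boldsymbol\xi_j\|^2-\|\mathbf H_j\boldsymbol\xi_j\|^2$ is the least squared error attainable by fitting a constant from $[-1,1]$ in each cell. Reassigning one subject changes this minimum by at most 4. Hence
$$\|\mathbf H_j\boldsymbol\xi_j\|^2\le\|\mathbf H^\circ_j\boldsymbol\xi_j\|^2+4N\sum_{k\in S_j\setminus A}e_k .\tag{9}$$

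The splitting changes only items in $I(A)$. It reduces the residual sum of squares of item $j$ by
$$\|(\mathbf H_j-\mathbf H^0_j)\mathbf Y_j\|^2\le2\|(\mathbf I-\mathbf H^0_j)\mathbf P_j\|^2+2\|\mathbf H_j\boldsymbol\xi_j\|^2 .$$
The vector with entries $p_j(\tilde{\boldsymbol\alpha}_i)$ is constant on the initial cells, so $\|(\mathbf I-\mathbf H^0_j)\mathbf P_j\|^2\le N\sum_{k\in S_j}e_k$. Sum over $I(A)$ and use Lemma 2, (9), and the definition of $Z_1$. This gives
$$\tau^2V(A_2)/9\le10D+2\zeta V(A)+2Z .$$
Since $V(A)\le D/\omega+V(A_2)$, $18\zeta/\tau^2\le1/2$, and $\tau\le\omega$, it follows that
$$V(A)\le200(D+Z)/\tau^2.\tag{10}$$

*Step 2: Counting exceptional items.* Call item $j$ *exceptional* if either of the following holds:

- $j\in I(A)$ and $\|\mathbf H_j^\circ\boldsymbol\xi_j\|^2>\omega N$;
- $|\boldsymbol\alpha_{\cdot k}'\mathbf R_j|>\omega N$ for some $k\in S_j\cap A_1$.

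By (10), the first kind number at most $\{\zeta V(A)+Z\}/\omega\le(\tau D+2Z)/\omega$. The stopping rule and the Cauchy–Schwarz inequality give $\sum_{j\in I_k}|\boldsymbol\alpha_{\cdot k}'\mathbf R_j|\le\tau NJ_k$ for every $k$. So the second kind number at most $\tau V(A_1)/\omega\le\tau D/\omega^2$. The total number $n$ of exceptional items therefore satisfies
$$n\le2\tau D/\omega^2+2Z/\omega.\tag{11}$$

*Step 3: The remaining items.* Fix an item $j$ that is neither exceptional nor atypical. Since $\mathbf H_j^\circ=\mathbf H_j^*$ for $j\notin I(A)$, we have $\|\mathbf H_j^\circ\boldsymbol\xi_j\|^2\le\omega N$ whether or not $j\in I(A)$. Then (9) gives $\|\mathbf H_j\boldsymbol\xi_j\|^2\le5r\omega N$. We claim that
$$|\boldsymbol\alpha_{\cdot k}'(\mathbf I-\mathbf H_j)\mathbf P_j|\le5\sqrt{r\omega}\,N\quad\text{for all }k\in S_j.\tag{12}$$

If $k\notin A_1$, then $\tilde{\boldsymbol\alpha}_{\cdot k}$ is constant on cells and differs from $\boldsymbol\alpha_{\cdot k}$ in at most $\omega N$ entries, so the left side is at most $\omega N$. If $k\in A_1$, write $(\mathbf I-\mathbf H_j)\mathbf P_j=\mathbf R_j-\boldsymbol\xi_j+\mathbf H_j\boldsymbol\xi_j$ and note that $\boldsymbol\alpha_{\cdot k}'\boldsymbol\xi_j=\boldsymbol\alpha_{\cdot k}'\mathbf H^*_j\boldsymbol\xi_j$. The left side is then at most $(\omega+\sqrt\omega+\sqrt{5r\omega})N$. This proves (12).

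Let $c_i=\mathbf a_j'\boldsymbol\alpha_i$, and let $h_{ii'}$ be the entries of $\mathbf H_j$. This matrix is symmetric and nonnegative, with unit row sums. Since the weights $a_{jk}$ sum to 1, (12) yields
$$\frac12\sum_{i,i'}h_{ii'}(c_i-c_{i'})(P_{ij}-P_{i'j})=\mathbf c'(\mathbf I-\mathbf H_j)\mathbf P_j\le5\sqrt{r\omega}\,N .$$
By (1), every product $(c_i-c_{i'})(P_{ij}-P_{i'j})$ is nonnegative. By C2, it is at least $\gamma\delta$ when $\eta_{ij}\ne\eta_{i'j}$. Consequently, the quantities
$$\Delta_i=\sum_{i'}h_{ii'}I[\eta_{i'j}\ne\eta_{ij}]+|(\mathbf H_j\boldsymbol\xi_j)_i|$$
sum to at most $13\sqrt{r\omega}\,N/(\gamma\delta)$. The number of subjects with $\Delta_i\ge\delta/4$ is thus at most $52\sqrt{r\omega}\,N/(\gamma\delta^2)=\beta\delta N/8$.

For every other subject, C2 gives
$$|(\mathbf H_j\mathbf Y_j)_i-p_j(\mathbf 1)|<\delta/4\ \text{ if }\eta_{ij}=1,\qquad (\mathbf H_j\mathbf Y_j)_i<p_j(\mathbf 1)-3\delta/4\ \text{ if }\eta_{ij}=0 .$$
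At least $\delta N$ subjects have $\eta_{ij}=1$ by C3, and $\beta\delta N/8<\delta N/2$. Hence $|\hat p_j^*-p_j(\mathbf 1)|<\delta/4$, and $\hat\eta_{ij}=\eta_{ij}$ for all but at most $\beta\delta N/8$ subjects.

*Step 4: The labels.* Let $k$ be an attribute that is not noisy, and let $n_k$ count the exceptional items in $I_k$. By Step 3, (7), and (2), the proportion of wrong values $\hat\eta_{ij}$ with $j\in I_k$ is at most $\beta\delta/4+n_k/J_k$. By C4, a wrong label $\hat\alpha_{ik}$ requires at least $\delta J_k/2$ wrong values for subject $i$. So
$$\hat e_k\le\beta/2+2n_k/(\delta J_k),$$
and $\hat e_k>\beta$ implies $J_k<4n_k/(\beta\delta)$. Because $\sum_kn_k\le rn$, we obtain $V(B)\le Z_2+4rn/(\beta\delta)$. Substituting (11) and the value of $\tau$ completes the proof. □

The provisional labels may still contain a small proportion of errors in every attribute. Reclassification removes these scattered errors, leaving a total controlled by $V(B)$ and $Z$.

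**Lemma 5.** *The total error $D^+$ at the end of the cycle satisfies $D^+\le4\{3V(B)+Z\}/\lambda$.*

*Proof:* Call an item *accurate* if it is not atypical and is not in $I(B)$.

*Step 1: Estimates for accurate items.* For such an item, at most $r\beta N=\delta\theta N/2$ subjects have a wrong provisional local pattern. By C3, $\hat U_j=U_j$, and each $\hat p_j(\mathbf u)$ is within $\theta/2$ of the proportion correct in the true class $\mathbf u$. That proportion is within $\sqrt{\omega/\delta}\le\theta/2$ of $p_j(\mathbf u)$, because the item is not atypical. Thus $|\hat p_j-p_j|\le\theta$ on $U_j$.

The thresholds in (4) are $3\theta,6\theta,\dots,\varepsilon$. The premise of (4) therefore implies $p_j(\mathbf u)>p_j(\mathbf v)$, so the true weights satisfy (4), and hence so does $\mathbf a_{jt}$. For each pair $(\mathbf u,\mathbf v)$, replacing $\hat p_j$ by $p_j$ changes the truth of the premise for at most one $t$. Consequently $\mathbf a_{jt}=\mathbf a^*_{jt}$ for all but at most $4^r$ values of $t$, and
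$$\Big|\frac1m\sum_t(\mathbf a_{jt})_k-a^*_{jk}\Big|\le\varepsilon\quad\text{for all }k\in S_j.\tag{13}$$

*Step 2: The loss on one item.* Fix subject $i$ and $\mathbf x\in[0,1]^K$. Put $d_k=|x_k-\alpha_{ik}|$ and $d(S_j)=\sum_{k\in S_j}d_k$. For an accurate item, let $\mathbf u$ be the subject's local pattern, and set $z_0=\mathbf a_{jt}'\mathbf u$ and $z_1=\mathbf a_{jt}'\mathbf x$.

Suppose that $\mathbf u\ne\mathbf 1$. For $z>z_0$ we have $F_{jt}(z)\ge\hat p_j(\mathbf u)\ge P_{ij}-\theta$. For $z<z_0$, (4) gives $F_{jt}(z)\le\hat p_j(\mathbf u)+\varepsilon\le P_{ij}+2\varepsilon$. If instead $\mathbf u=\mathbf 1$, then $z_0-z_1\ge\gamma\,d(S_j)$, and C2 gives $F_{jt}\le P_{ij}-\delta+\theta$ everywhere. In both cases $|z_1-z_0|\le d(S_j)$, so
$$\int_{z_0}^{z_1}\{F_{jt}(z)-P_{ij}\}\,dz\ge(\gamma\delta\eta_{ij}-2\varepsilon)\,d(S_j).$$
Averaging over $t$ and using (13), we find
$$\ell_{ij}(\mathbf x)-\ell_{ij}(\boldsymbol\alpha_i)\ge(\gamma\delta\eta_{ij}-3\varepsilon)\,d(S_j)-\xi_{ij}\sum_{k\in S_j}a_{jk}^*(x_k-\alpha_{ik}).\tag{14}$$

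For an arbitrary item, the left side of (14) is at least $-\min\{1,d(S_j)\}$. The right side is at most $2\min\{1,d(S_j)\}$, since $\gamma|S_j|\le1$. So (14) holds for every item after $3\min\{1,d(S_j)\}$ is subtracted from its right side.

*Step 3: Summing over items.* The items in $I(B)$ require a total subtraction of at most $3V(B)$. The other inaccurate items are atypical and involve no noisy attribute. By (7) and (2), they require at most $3\varepsilon\sum_kJ_kd_k$. The terms containing $\xi_{ij}$ sum to at most $\varepsilon\sum_kJ_kd_k+Z_{3i}$ in absolute value.

If $\alpha_{ik}=0$, the penalty in (5) contributes $\lambda J_kd_k$. If $\alpha_{ik}=1$, it contributes $-\lambda J_kd_k$, but by C4 the terms $\gamma\delta\eta_{ij}$ contribute at least $2\lambda J_kd_k$. Therefore
$$L_i(\mathbf x)-L_i(\boldsymbol\alpha_i)\ge(\lambda-7\varepsilon)\sum_kJ_kd_k-3V(B)-Z_{3i}.$$
The left side is nonpositive at a minimizer, and $\lambda-7\varepsilon=\lambda/2$. Rounding gives a wrong value only if $d_k\ge1/2$. Thus the sum of $J_k$ over the misclassified attributes of subject $i$ is at most $4\{3V(B)+Z_{3i}\}/\lambda$. Averaging over subjects gives the result. □

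These lemmas now combine to give the main theorem.

**Theorem 2.** *For every $r$ and $\delta$ there are constants $C$ and $c>0$, depending only on $r$ and $\delta$, with the following property. Suppose that $\mathbf Q$ is known, C1–C4 hold, $N\ge C$, and $J_*\ge C$. Then the output $\tilde{\boldsymbol\alpha}$ of the procedure in Section 3 satisfies*
$$\frac1{NK}\sum_{i=1}^N\sum_{k=1}^KP[\tilde\alpha_{ik}\ne\alpha_{ik}]\le e^{-cJ_*}.$$
*In particular, every attribute of every subject is classified correctly with probability at least $1-NKe^{-cJ_*}$. For fixed $r$ and $\delta$, the procedure runs in time polynomial in $N$ and $J$, counting a singular value decomposition as a polynomial-time operation.*

*Proof:* Lemmas 4 and 5 give
$$D^+\le D/2+C_2Z,\qquad C_2=(12C_1+4)/\lambda .$$
This holds for every input to a cycle, so it can be iterated although the same responses are reused. Initially $D\le rJ$. After $\lceil\log_2(2rNJ)\rceil$ cycles, $D\le1/(2N)+2C_2Z$. Since $D$ is either zero or at least $1/N$, it follows that $D\le4C_2Z$.

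Take $C=\max(C_0,4C_2)$ and $c=\varepsilon^2$. Then $\sum_ke_k\le D/J_*\le Z$, and Lemma 3 gives the error bound. The statement on exact classification follows by a union bound.

By Lemma 2, each cycle makes at most $3K/\tau^2$ splits. It then solves $N$ linear programs, each with $O(J)$ variables and constraints. Since $K\le rJ$, the running time is polynomial. □

### 4.3. Two Examples

The first example shows that the rate is optimal up to the value of $c$. Let $\delta\le1/4$ and let $N$ be a multiple of 4. Measure each attribute by $J_*$ single-attribute items with known probabilities $p_j(0)=1/4$ and $p_j(1)=3/4$. Give a quarter of the subjects no attributes and another quarter all of them, so that C1–C4 hold. Choose the remaining $NK/2$ indicators by independent fair coin tosses.

Every response vector on the items for one attribute has probability at least $4^{-J_*}$ under either value of its indicator. The Bayes error for that indicator is therefore at least $2^{-J_*-1}$, and these decision problems are independent. Thus any method has a worst-case expected error proportion of at least $2^{-J_*-2}$. Its worst-case probability of exact classification is at most $\exp(-NK2^{-J_*-2})$. Order $\log(NK)$ items per attribute are therefore necessary for exact recovery.

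The second example shows how small the sample can be. Let every item require exactly $r\ge2$ attributes and satisfy C1 and C2, and let any two attributes share at most one item. Draw the $\alpha_{ik}$ independently with probabilities in $[\pi,1-\pi]$, and take $\delta\le\pi^r/2$. Given $\alpha_{ik}=1$, the variables $\eta_{ij}$, $j\in I_k$, are independent with means at least $2\delta$. By Hoeffding's inequality, C3 and C4 hold except with probability at most
$$2^rJe^{-2\delta^2N}+NKe^{-2\delta^2J_*}.$$
For fixed $r$ and $\delta$, order $K\log K$ items and order $\log K$ subjects thus suffice for exact classification with probability tending to 1. Here there is no single-attribute item, and there are far fewer subjects than attributes. Independence is used only to verify the conditions.

## 5. Discussion

The results identify the reach of sum-score methods in cognitive diagnosis. A fixed sum-score vector is faithful exactly when the items agree on a common weighting of the attributes, and a faithful choice of scores exists exactly for index items. For index items satisfying C1–C4, clustering on scores learned from the data gives labeled patterns with an error exponent of the optimal order in $J_*$. The need for $2^K$ populated clusters disappears because subjects are clustered one attribute at a time. Chiu et al. (2009) showed that doing this with raw sum-scores can be inconsistent. Residual sum-scores avoid that failure by adjusting each item for the current clusterings of all its attributes.

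There are important limitations. The Q-matrix and the constants $r$ and $\delta$ must be supplied. For fixed $r$, the sample-size constant from our proof is exponential in a power of $1/\delta$. Theorem 2 therefore establishes orders of growth, and it does not give usable sample sizes or tuning values. We have not studied the procedure by simulation.

Condition C2 excludes exams that mix strictly conjunctive and strictly disjunctive items. Condition C4 is natural for conjunctive models, but it excludes some subjects whom a compensatory exam could still diagnose. It remains open whether these two conditions can be replaced by one symmetric condition, and whether the same guarantee is possible with a sample size polynomial in $1/\delta$.

## References

Auer, P., Herbster, M., & Warmuth, M.K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems*, *8*.

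Chiu, C.-Y., & Douglas, J.A. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification*, *30*, 225–250.

Chiu, C.-Y., Douglas, J.A., & Li, X. (2009). Cluster analysis for cognitive diagnosis: Theory and applications. *Psychometrika*, *74*, 633–665.

Chiu, C.-Y., & Köhn, H.-F. (2015). Consistency of cluster analysis for cognitive diagnosis: The DINO model and the DINA model revisited. *Applied Psychological Measurement*, *39*, 465–479.

Chiu, C.-Y., & Köhn, H.-F. (2016). Consistency of cluster analysis for cognitive diagnosis: The reduced reparameterized unified model and the general diagnostic model. *Psychometrika*, *81*, 585–610.

Chiu, C.-Y., Sun, Y., & Bian, Y. (2018). Cognitive diagnosis for small educational programs: The general nonparametric classification method. *Psychometrika*, *83*, 355–375.

Cui, C., Liu, Y., & Xu, G. (2023). *Consistency theory of general nonparametric classification methods in cognitive diagnosis*. arXiv:2312.11437.

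de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, *76*, 179–199.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, *19*, 175–220.

Ganti, R., Balzano, L., & Willett, R. (2015). *Matrix completion under monotonic single index models*. arXiv:1512.08787.

Gollakota, A., Gopalan, P., Klivans, A.R., & Stavropoulos, K. (2023). *Agnostically learning single-index models using omnipredictors*. arXiv:2306.10615.

Gopalan, P., Hu, L., Kim, M.P., Reingold, O., & Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *Proceedings of the 14th Innovations in Theoretical Computer Science Conference*.

Gu, Y., Huang, C., & Xu, Z. (2026). *CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models*. arXiv:2612.18930.

Gu, Y., & Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, *118*, 746–760.

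Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Lyu, Z., & Gu, Y. (2025). *Spectral clustering with likelihood refinement for high-dimensional latent class recovery*. arXiv:2506.07167.

Rockafellar, R.T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, *17*, 497–510.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, *1*, 233–247.

Wang, S., & Douglas, J. (2015). Consistency of nonparametric classification in cognitive diagnosis. *Psychometrika*, *80*, 85–100.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *The Annals of Statistics*, *45*, 675–707.
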